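\documentclass{article}
\usepackage[a4paper,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ints}[1]{\llbracket #1\rrbracket}
\newcommand{\II}{\mathcal{I}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qed}{\hfill$\square$}

\title{Asymptotically Sharp Schur Margins\\ for Matrix-Zonotope Tubes with Interval Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how stable the members of a real $n\times n$ interval matrix must be to guarantee convergence of the matrix-zonotope bounds used in time-optimal robust Model Predictive Control (MPC). If every member has spectral radius at most $\theta<1$, the bounds converge once the uncertainty radius is divided by $\left(\frac{1+\theta}{1-\theta}\right)^{n/2+o(n)}$. For each fixed $\theta$, this exponent is optimal. With the radius left unchanged, the critical value of $\theta$ is asymptotic to $(\ln n)/n$. The same laws hold for stability under arbitrary switching. In particular, the joint spectral radius of an interval matrix exceeds the largest spectral radius of its members by a worst-case factor $(1+o(1))\,n/\ln n$. Finally, the growth rate of the bounds exceeds the joint spectral radius by a factor of at most $1+(2n)^{1/4}$, whose order is also optimal.
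\end{abstract}

\section{Introduction}

Robust MPC usually enforces constraints by enclosing the prediction error in a tube \cite{mayne,cannon}. For bounded additive disturbances, a Schur closed-loop matrix is enough to keep the tube bounded over any horizon. Multiplicative uncertainty is harder to handle, because the error feeds back into the disturbance. Matrix zonotopes are a convenient tool for propagating it \cite{althoff,russo}, since they retain correlations that plain interval products lose through the wrapping effect \cite{revol}.

Quartullo, Garulli and Leomanni \cite{qgl} base a time-optimal MPC scheme on a matrix-zonotope bound of the uncertain impulse response, computed offline. In their Remark~2, they suggest limiting the growth of the tube by choosing a gain for which every admissible closed-loop matrix is Schur. Their feasibility and convergence theorems do not rely on this choice. However, minimum-time maneuvers may require long horizons, over which the growth of the tube matters. This raises a question: \emph{how far inside the unit disc must the eigenvalues lie for the bound to converge?}

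Convergence is decided by an $\ell_1$ small-gain condition of the type introduced in \cite{khammash}, so the task is to relate that condition to the eigenvalues. The closest result we know is static: Rump \cite{rump} proved that the analogous test for nonsingularity of an interval matrix underestimates the admissible radius by a factor of at most $(3+2\sqrt2)n$. Plank theorems have recently been applied to that circle of problems in \cite{zhang}. In the dynamic setting, Megretski \cite{megretski} asked how conservative the circle criterion is for one time-varying gain. Here many entries may be uncertain, and stability is assumed only for constant values of them. General inequalities of Bochi and Breuillard \cite{bochi,breuillard} bound the joint spectral radius by spectral radii of products whose length grows with $n$, whereas our hypothesis concerns single matrices.

This paper answers the question for arbitrary real interval matrices. If all members have spectral radius at most $\theta$, the loop gain of the tube is at most $\theta\left(\frac{1+\theta}{1-\theta}\right)^{n/2}$, up to a factor polynomial in $\ln n$ and $n\theta/(1-\theta)$. An example with two uncertain entries attains the exponent. It follows that the critical value of $\theta$ is asymptotic to $(\ln n)/n$, both for convergence of the tube and for stability under arbitrary switching. We are not aware of earlier results giving either threshold. The proof combines a plank-type lemma with a convexity argument in the hyperbolic plane. We also show that, relative to time-varying uncertainty, the tube loses only a factor of order $n^{1/4}$ in growth rate.

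Section~\ref{sec:notation} collects notation and standard facts, and Section~\ref{sec:problem} states the problem. The results are given in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:conclusions} concludes. All proofs are in the Appendix.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Notation}
Absolute values and inequalities of vectors and matrices are entrywise. The unit vectors are $e_i$, and $\rho(M)$ is the spectral radius of $M$. For $A,\Delta\in\RR^{n\times n}$ with $\Delta\ge0$, the \emph{interval matrix} with center $A$ and radius $\Delta$ is
$$\JJ=A\oplus\ints{\Delta}=\{A+D:\ D\in\RR^{n\times n},\ |D|\le\Delta\}.$$
For $\varepsilon>0$ we write $\JJ_\varepsilon=A\oplus\ints{\varepsilon\Delta}$. For vectors $x,w$ over $\RR$ or $\CC$,
\begin{equation}\label{eq:box}
|w|\le\Delta|x|\quad\Longrightarrow\quad w=Dx\ \text{ for some $D$ over the same field with }|D|\le\Delta .
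\end{equation}
Indeed, take $D_{ij}=\Delta_{ij}\,(\bar x_j/|x_j|)\,w_i/(\Delta|x|)_i$, with $0/0=0$.

\subsection{Spectral radii of interval matrices}
We use the formula $\rho(M)=\limsup_k|\tr M^k|^{1/k}$. On nonnegative matrices, $\rho$ is monotone and is an eigenvalue with a nonzero nonnegative eigenvector, called a Perron vector.

\begin{definition}
The \emph{largest spectral radius} and the \emph{joint spectral radius} of $\JJ$ are
$$\bar\rho(\JJ)=\max_{M\in\JJ}\rho(M),\qquad
\hat\rho(\JJ)=\lim_{k\to\infty}\ \max_{M_1,\dots,M_k\in\JJ}\|M_k\cdots M_1\|^{1/k}.$$
\end{definition}
Asymptotic stability under arbitrary switching is equivalent to $\hat\rho(\JJ)<1$. For each $c>\hat\rho(\JJ)$ there is a vector norm whose induced norm satisfies $\|M\|\le c$ on $\JJ$ \cite{rota}. Taking the half-sum and half-difference of $A\pm D$ gives
\begin{equation}\label{eq:norm}
\|A\|\le c,\qquad \|D\|\le c\quad\text{for all real $D$ with }|D|\le\Delta .
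\end{equation}

\section{Problem Formulation}\label{sec:problem}
The plant in \cite{qgl} has nominal matrices $\hat A,\hat B$, entrywise uncertainty radius $\Delta_S=[\Delta_A\ \ \Delta_B]$, and feedback gain $K$. Its closed-loop matrix is enclosed in $\JJ=A\oplus\ints\Delta$, where
$$A=\hat A+\hat BK,\qquad \Delta=\Delta_A+\Delta_B|K|=\Delta_S|M_K|,\qquad M_K=\begin{bmatrix}I\\K\end{bmatrix}.$$
If $\Delta_B=0$, then $\JJ$ is exactly the set of admissible closed-loop matrices, and every interval matrix arises in this way.

Along a nominal state-input sequence $\xi(i)$, the error at step $j$ is enclosed in $\sum_{i<j}\II(j-i-1)\xi(i)$. Here $\II(j)$ is the interval hull obtained after applying the matrix-zonotope operator $\mathbb T_\JJ$ to $\ints{\Delta_S}$ a total of $j$ times. We need only its explicit form \cite[Lemma~1]{qgl}, which can be written as
\begin{equation}\label{eq:Q}
\II(j)=\ints{Q_j\Delta_S},\qquad Q_j=|A^j|+\sum_{i=0}^{j-1}|A^{j-1-i}|\,\Delta\,Q_i .
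\end{equation}

\begin{definition}
Let $W(r)=\sum_{t\ge0}r^t|A^t|$. The \emph{tube rate} and, for Schur $A$, the \emph{tube gain} are
$$\lambda(\JJ)=\limsup_{j\to\infty}\|Q_j\|^{1/j},\qquad \gamma(\JJ)=\rho\big(\Delta W(1)\big).$$
\end{definition}

\begin{proposition}\label{prop:basic}
For every interval matrix $\JJ$, the following hold.
\begin{enumerate}
\item[(i)] For $r>0$, one has $r\lambda(\JJ)<1$ if and only if $r\rho(A)<1$ and $\rho(r\Delta W(r))<1$.
\item[(ii)] $\bar\rho(\JJ)\le\hat\rho(\JJ)\le\lambda(\JJ)$, and all three are positively homogeneous in $(A,\Delta)$.
\item[(iii)] Let $A$ be Schur. The radii of $\II(j)$ tend to zero geometrically if $\gamma(\JJ)<1$, and are unbounded if $\gamma(\JJ)>1$.
\end{enumerate}
\end{proposition}
\emph{Proof.} See Appendix~\ref{app:basic}.

\medskip
Since $\gamma(\JJ_\varepsilon)=\varepsilon\gamma(\JJ)$, the gain is the critical factor by which the uncertainty must be divided to obtain convergence. The problem is to estimate
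$$\Gamma_n(\theta)=\sup\{\gamma(\JJ):\ \JJ\text{ is an $n\times n$ interval matrix},\ \bar\rho(\JJ)\le\theta\},\qquad 0<\theta<1,$$
and to locate the value of $\theta$ at which it crosses one.

\begin{remark}
If $\Delta_B\ne0$, the spectral assumption must be placed on the enclosure $\JJ$, and not just on the admissible closed-loop matrices. Take $n=3$, $A=(e_2+e_3)e_1^\top$, $K=[0\ \ 1\ \ {-1}]$, $\Delta_A=0$ and $\Delta_B=ce_1$. Each admissible matrix $A+\delta e_1K$ maps $\RR^3$ into the span of $e_1$ and $e_2+e_3$, maps $e_1$ to $e_2+e_3$, and annihilates $e_2+e_3$. It is therefore nilpotent, whereas $\gamma(\JJ)=2c$ can be arbitrarily large.
\end{remark}

\section{Growth of the Matrix-Zonotope Tube}\label{sec:main}
Throughout, let
$$\ell=1+\ln n,\qquad \nu=1+\frac{n\theta}{1-\theta}.$$

\subsection{The required Schur margin}
The upper bound involves no restriction on the norm of $A$, on its eigenvectors, or on the pattern of $\Delta$.

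\begin{theorem}\label{thm:upper}
Let $0<\theta<1$, and let $\JJ$ be an $n\times n$ interval matrix with $\bar\rho(\JJ)\le\theta$. Then
\begin{equation}\label{eq:upper}
\gamma(\JJ)\le 14000\,\ell^2\nu^3\,\theta\left(\frac{1+\theta}{1-\theta}\right)^{n/2}.
\end{equation}
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:lower}
For every $n\ge2$ and $0<\theta<1$, there is an $n\times n$ interval matrix $\JJ$ with two uncertain entries such that
$$\bar\rho(\JJ)=\theta,\qquad \gamma(\JJ)=\theta\left(\frac{1+\theta}{1-\theta}\right)^{\lfloor n/2\rfloor-1}.$$
Moreover, $\hat\rho(\JJ_\varepsilon)\ge1$ whenever $\varepsilon\ge4\nu/\gamma(\JJ)$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:lower}.

\medskip
The last assertion shows that a better enclosure of time-varying products cannot remove the exponential factor. In the worst case, stability under arbitrary switching requires the same reduction of the radius, up to a factor polynomial in $n$ for fixed $\theta$.

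Let $\kappa_n$ and $\hat\kappa_n$ be the least constants for which $\lambda(\JJ)\le\kappa_n\bar\rho(\JJ)$ and $\hat\rho(\JJ)\le\hat\kappa_n\bar\rho(\JJ)$ hold for all $n\times n$ interval matrices.

\begin{corollary}\label{cor:sharp}
For every fixed $\theta\in(0,1)$,
$$\lim_{n\to\infty}\Gamma_n(\theta)^{1/n}=\sqrt{\frac{1+\theta}{1-\theta}} .$$
Furthermore, for all sufficiently large $n$,
$$\frac{n}{\ln n+2}\le\hat\kappa_n\le\kappa_n\le\frac{n}{\ln n-7\ln\ln n}.$$
\end{corollary}
\emph{Proof.} See Appendix~\ref{app:cor}.

\medskip
Thus, for fixed $c<1$ and large $n$, placing all eigenvalues of all members of $\JJ$ in the disc of radius $c(\ln n)/n$ guarantees that the tube converges. For fixed $c>1$, it does not even guarantee stability under switching.

\begin{remark}
The interval structure is essential for $\hat\kappa_n$ to be finite. Every linear combination of $e_1e_2^\top+e_2e_3^\top$ and $e_2e_1^\top-e_3e_2^\top$ is nilpotent, while their product has spectral radius one. Hence no such inequality holds for general matrix polytopes, already for $n=3$.
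\end{remark}

\subsection{Comparison with time-varying uncertainty}
The bound \eqref{eq:Q} remains valid when the matrix changes at every step. Compared with $\hat\rho$, which is the true growth rate in that case, its worst-case loss is much smaller.

\begin{theorem}\label{thm:fourth}
Every $n\times n$ interval matrix satisfies
$$\lambda(\JJ)\le\big(1+(2n)^{1/4}\big)\,\hat\rho(\JJ).$$
For every $n\ge2$ there is one with $\hat\rho(\JJ)=1$ and $\lambda(\JJ)\ge(n/4)^{1/4}$.
\end{theorem}
\emph{Proof.} See Appendix~\ref{app:fourth}.

\begin{remark}
Theorem~\ref{thm:fourth} quantifies the advantage over plain interval products observed in \cite[Remark~1]{qgl}. Those products replace $Q_j$ by $(|A|+\Delta)^j$, and $\rho(|A|+\Delta)/\hat\rho(\JJ)$ is unbounded already for $n=2$. To see this, take a nilpotent $A$ with no zero entry and let $\Delta\to0$.
\end{remark}

\section{Numerical example}\label{sec:example}
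For $n=4$ and $\theta=1/2$, the construction of Theorem~\ref{thm:lower} gives the family
$$\frac12\begin{bmatrix}2&-1&\delta_1&0\\2&-1&0&0\\\delta_2&0&-2&1\\0&0&-2&1\end{bmatrix},\qquad|\delta_1|,|\delta_2|\le1 .$$
Its eigenvalues are $\pm\frac12$ and $\pm\frac12\sqrt{\delta_1\delta_2}$. Nevertheless, the tube diverges at the rate $\lambda=(1+\sqrt2)/2\approx1.21$.

For general $n\ge4$, Proposition~\ref{prop:basic}(i) and \eqref{eq:exgain} give $\lambda=\theta/u_n$, where $u_n\in(0,1)$ solves $u\left(\frac{1+u}{1-u}\right)^{\lfloor n/2\rfloor-1}=1$. The tube therefore diverges as soon as $\theta>u_n$. These formulas give the following values.
\begin{center}
\begin{tabular}{l|cccc}
$n$&4&6&20&100\\\hline
$u_n$&0.414&0.296&0.118&0.034\\
$(\ln n)/n$&0.347&0.299&0.150&0.046\\
$\gamma$ for $\theta=1/2$&1.5&4.5&9841.5&$1.2\cdot10^{23}$
\end{tabular}
\end{center}
For $n=20$ and $\theta=1/2$, one has $4\nu/\gamma<0.01$. Although every member has spectral radius $1/2$, switching within one percent of the two intervals destroys asymptotic stability.

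\section{Conclusions}\label{sec:conclusions}
The worst-case gain of the matrix-zonotope tube has been determined, for a fixed spectral bound $\theta$, up to a factor polynomial in the dimension. The critical spectral bound is asymptotic to $(\ln n)/n$, as it is for stability under arbitrary switching. The exact polynomial factor remains open, and the constant in \eqref{eq:upper} is too large for a practical test. For a given plant, the feedback gain should be validated by checking $\gamma(\JJ)<1$ directly.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
Unrolling \eqref{eq:Q} gives
\begin{equation}\label{eq:expand}
Q_j=\sum_{k\ge0}\ \sum_{t_0+\dots+t_k=j-k}|A^{t_0}|\Delta|A^{t_1}|\cdots\Delta|A^{t_k}|,
\qquad
\sum_{j\ge0}r^jQ_j=W(r)\sum_{k\ge0}\big(r\Delta W(r)\big)^k .
\end{equation}

(i) If the two strict inequalities hold at $r$, they hold at some $r'>r$ by continuity. The series in \eqref{eq:expand} then converges at $r'$, so $r\lambda<1$. Conversely, let $r\lambda<1$. Since $|A^j|\le Q_j$, one has $r\rho(A)<1$. Since $W(r)\ge I$, the series $\sum_k(r\Delta W(r))^k$ converges, so $\rho(r\Delta W(r))<1$.

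(ii) Expanding the product shows that $|(A+D_j)\cdots(A+D_1)|\le Q_j$ whenever all $|D_i|\le\Delta$. Hence $\hat\rho\le\lambda$. Constant sequences give $\bar\rho\le\hat\rho$. Homogeneity follows because these products and $Q_j$ have degree $j$ in $(A,\Delta)$.

(iii) If $\gamma<1$, then $\lambda<1$ by (i). If $\gamma>1$, choose $r<1$ with $\rho(r\Delta W(r))>1$. Then
$$\sum_{j\ge0}r^{j+1}Q_j\Delta_S|M_K|=\sum_{k\ge1}\big(rW(r)\Delta\big)^k$$
diverges, so $Q_j\Delta_S$ is unbounded.\qed

\subsection{Auxiliary lemmas}
The first lemma passes from real to complex perturbations.

\begin{lemma}\label{lem:complex}
Let $\bar\rho(\JJ)\le\theta$ and $0<\eta\le1/2$. Then $\rho(A+D)\le\theta\ee^{2\eta}$ for every complex $D$ with $|D|\le\eta\Delta$.
\end{lemma}
\emph{Proof.} Let $M(s)=A+\operatorname{Re}D+s\operatorname{Im}D/(2\eta)$, which lies in $\JJ$ for $s\in[-1,1]$. The polynomial $p(s)=\tr M(s)^k$ has degree at most $k$ and is bounded by $n\theta^k$ on $[-1,1]$. Bernstein's growth inequality states that, for such a polynomial and $y>0$,
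$$|p(\ii y)|\le\big(y+\sqrt{1+y^2}\big)^k\max_{[-1,1]}|p|\le \ee^{ky}\max_{[-1,1]}|p| .$$
Since $M(2\ii\eta)=A+D$, one gets $|\tr(A+D)^k|\le n(\theta\ee^{2\eta})^k$ for all $k$.\qed

\medskip
For $G\in\CC^{n\times n}$, define the nonnegative matrix $G^\sharp$ by
$$G^\sharp_{ii}=|G_{ii}|,\qquad G^\sharp_{ij}=|G_{ij}|/n\quad(i\ne j).$$
The next lemma is in the spirit of Ball's complex plank theorem \cite{ball}, with a coordinatewise bound in place of a Euclidean one. Keeping full weight on the diagonal is what gives the leading constant in Corollary~\ref{cor:sharp}. The proof repairs violated constraints at random, an idea familiar from \cite{moser}.

\begin{lemma}\label{lem:plank}
For every $G\in\CC^{n\times n}$ and every vector $d\ge0$, there is $w\in\CC^n$ with $|w|\le17\ell^2d$ and $|Gw|\ge G^\sharp d$.
\end{lemma}
\emph{Proof.} Put $\tau=G^\sharp d$ and $L=\lfloor3\ell^2\rfloor$. For each $i$, choose $v^{(i)}\in\CC^n$ with $|v^{(i)}_i|=d_i$ and $|v^{(i)}_j|=d_j/n$ for $j\ne i$, with phases such that $(Gv^{(i)})_i=\tau_i$. Then $\sum_i|v^{(i)}|\le2d$.

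Call row $i$ \emph{violated} if $|(Gw)_i|<\tau_i$. Start from $w=0$. At each step, take the first violated row $i$ that has been repaired fewer than $L$ times, and \emph{repair} it by setting
$$w\gets w+\ee\,\omega\,v^{(i)},$$
where $\omega$ is uniform on the unit circle and independent of the past. If there is no such row, leave $w$ unchanged. After $nL$ steps no further change occurs. At all times, $|w|\le2\ee Ld\le17\ell^2d$.

Rows with $\tau_i=0$ are never violated. Fix $i$ with $\tau_i>0$, and let $X_s=\ln(|(Gw)_i|/\tau_i)$ after step $s$. Since $(|G|d)_i\le n\tau_i$,
$$X_s\le\ln(2\ee Ln)\le\ln6+\ell+2\ln\ell\le3\ell .$$
Jensen's formula gives $\EE\ln|a+\omega b|=\ln\max(|a|,|b|)$ for $a,b\in\CC$. Condition on a history after which row $i$ is repaired at step $s$. The formula shows that $\EE X_s\ge1$ and that $(X_u)_{u\ge s}$ is a submartingale. It is integrable, being bounded above with means at least one. Stop it at the first $u\ge s$ with $X_u<0$, or at $nL$ if there is none. Optional stopping yields
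$$1\le3\ell\,\Pr(X_u\ge0\text{ for all }u\ge s).$$

Say that the repair \emph{fails} if $X_u<0$ for some $u\ge s$. Each repair of row $i$ thus fails with conditional probability at most $1-1/(3\ell)$, and another one takes place only if it has failed. If row $i$ is violated at the end, it has undergone $L$ failed repairs. This has probability at most $\ee^{-L/(3\ell)}<1/n$, because $L>3\ell(\ell-1)=3\ell\ln n$. By the union bound, some outcome has no violated row.\qed

\medskip
The last lemma bounds all rational functions with a given denominator by their geometric means with respect to one common measure.

\begin{lemma}\label{lem:mean}
Let $\chi(z)=\prod_{l=1}^n(1-\alpha_lz)$ with $|\alpha_l|<1$, and let $0<\sigma<1$. There is a probability measure $\mu$ on the unit circle such that every nonzero polynomial $p$ of degree at most $n$ satisfies
$$\max_{|z|\le\sigma}\left|\frac{p(z)}{\chi(z)}\right|\le\left(\frac{1+\sigma}{1-\sigma}\right)^{n/2}\exp\int\ln\left|\frac p\chi\right|d\mu .$$
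\end{lemma}
\emph{Proof.} Let $\dist$ be the hyperbolic distance on the open unit disc, with length element $2|dz|/(1-|z|^2)$. Put $R=\dist(0,\sigma)=\ln\frac{1+\sigma}{1-\sigma}$. We use two standard consequences of nonpositive curvature \cite{bacak}. The distance to a point is convex along geodesics. Moreover, along a constant-speed geodesic $(z_t)_{0\le t\le1}$,
\begin{equation}\label{eq:cat}
\dist(0,z_t)^2\le(1-t)\dist(0,z_0)^2+t\dist(0,z_1)^2-t(1-t)\dist(z_0,z_1)^2 .
\end{equation}
For $|\alpha|\le1$, define $\beta_\alpha(z)=\ln\frac{|1-\alpha z|^2}{1-|z|^2}$. If $|\alpha|<1$, the formula for the hyperbolic distance gives
$$\beta_\alpha(z)=2\ln\cosh\frac{\dist(z,\bar\alpha)}2+\ln(1-|\alpha|^2).$$
Hence $\beta_\alpha$ is geodesically convex and $1$-Lipschitz. Both properties extend to $|\alpha|=1$ by taking limits.

\emph{Choice of the measure.} Let $\beta=\frac1n\sum_l\beta_{\alpha_l}$ and $\Psi(z)=\beta(z)+\dist(0,z)^2/(2R)$. Since $\beta$ is Lipschitz, $\Psi$ has a minimizer $z_0$. Let $\mu$ be the harmonic (Poisson) measure at $z_0$. It does not depend on $p$.

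Fix $z$ with $|z|\le\sigma$, and put $\delta=\dist(z_0,z)$. On the geodesic from $z_0$ to $z$, convexity and \eqref{eq:cat} give
$$\Psi(z_0)\le\Psi(z_t)\le(1-t)\Psi(z_0)+t\Psi(z)-t(1-t)\frac{\delta^2}{2R}.$$
Subtracting $\Psi(z_0)$, dividing by $t$ and letting $t\to0$, one obtains $\Psi(z)\ge\Psi(z_0)+\delta^2/(2R)$. Since $\dist(0,z)\le R$,
\begin{equation}\label{eq:prox}
\beta(z_0)-\beta(z)\le\frac{R^2-\delta^2}{2R}.
\end{equation}

\emph{The estimate.} Replace each linear factor $z-\zeta$ of $p$ having $|\zeta|<1$ by $1-\bar\zeta z$. The result has the form $p^*(z)=c\prod_{l=1}^n(1-\zeta_lz)$ with $|\zeta_l|\le1$. It satisfies $|p|\le|p^*|$ in the disc, with equality on the circle. For $f=p^*/\chi$, the Poisson formula gives $\int\ln|p/\chi|\,d\mu=\ln|f(z_0)|$. By the Lipschitz property and \eqref{eq:prox},
\begin{align*}
2\ln\left|\frac{f(z)}{f(z_0)}\right|
&=\sum_{l=1}^n\big(\beta_{\zeta_l}(z)-\beta_{\zeta_l}(z_0)\big)+n\big(\beta(z_0)-\beta(z)\big)\\
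&\le n\left(\delta+\frac{R^2-\delta^2}{2R}\right)=n\left(R-\frac{(R-\delta)^2}{2R}\right)\le nR .
\end{align*}
Therefore $|p(z)/\chi(z)|\le|f(z)|\le\ee^{nR/2}|f(z_0)|$, as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Set
$$\eta=\frac1{16\nu},\qquad\theta_1=\theta\ee^{3\eta},\qquad\sigma=\theta\ee^{4\eta},\qquad\Theta=\frac{17\ell^2\theta_1}{\eta}.$$
Since $\ee^x-1\le4x/3$ on $[0,1/4]$,
\begin{equation}\label{eq:sigma}
\sigma-\theta\le\frac\theta{3\nu}\le\min\left\{\frac\theta3,\ \frac{1-\theta}{3n}\right\}.
\end{equation}
In particular, $\sigma<1$. Let $G(z)=(I-zA/\theta_1)^{-1}$. Each entry of $G$ is a polynomial of degree less than $n$ divided by $\chi(z)=\det(I-zA/\theta_1)$. Since $\rho(A)<\theta_1$, Lemma~\ref{lem:mean} applies to $\chi$ and $\sigma$. Let $\mu$ be the resulting measure.

\emph{Bound on the unit circle.} We claim that
\begin{equation}\label{eq:circle}
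\rho\big(\Delta G(z)^\sharp\big)\le\Theta\qquad\text{for }|z|=1 .
\end{equation}
Otherwise, a Perron vector $d$ satisfies $\Delta G(z)^\sharp d\ge\Theta d$. Take $w$ from Lemma~\ref{lem:plank} and put $y=G(z)w$. Then $\Delta|y|\ge\Theta d$, so $y\ne0$ and
$$\theta_1|w|\le\eta\Theta d\le\eta\Delta|y| .$$
By \eqref{eq:box}, there is a complex $D$ with $|D|\le\eta\Delta$ and $Dy=(\theta_1/z)w$. The definition of $y$ gives $Ay=(\theta_1/z)(y-w)$. Hence $(A+D)y=(\theta_1/z)y$, which contradicts Lemma~\ref{lem:complex} because $\theta_1>\theta\ee^{2\eta}$.

\emph{Averaging over the circle.} Define $Y_{ij}=\exp\int\ln|G_{ij}|\,d\mu$, with $Y_{ij}=0$ if $G_{ij}\equiv0$. We use Kingman's log-convexity argument \cite{kingman}. The trace of $(\Delta Y^\sharp)^k$ is a polynomial in the entries of $Y$ with nonnegative coefficients. Applying Jensen's inequality to each monomial, and then \eqref{eq:circle}, gives
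$$\tr(\Delta Y^\sharp)^k\le\int\tr\big(\Delta G(z)^\sharp\big)^k\,d\mu(z)\le n\Theta^k .$$
Consequently, $\rho(\Delta Y^\sharp)\le\Theta$.

\emph{Bound on the impulse response.} Let $E=\left(\frac{1+\sigma}{1-\sigma}\right)^{n/2}$ and $|z|=\sigma$. Lemma~\ref{lem:mean} gives $|G_{ii}(z)|\le EY_{ii}$. For $i\ne j$ one has $G_{ij}(0)=0$, so the lemma applies to $G_{ij}(z)/z$ and gives $|G_{ij}(z)|\le\sigma EY_{ij}$. Together,
$$|G(z)|\le E\max\{1,n\sigma\}\,Y^\sharp .$$
The Taylor coefficients of $G$ are $A^t/\theta_1^t$, and $\theta_1/\sigma=\ee^{-\eta}$. Cauchy's estimate therefore yields $|A^t|\le\ee^{-\eta t}E\max\{1,n\sigma\}Y^\sharp$. Summing over $t$ and using monotonicity of $\rho$,
\begin{equation}\label{eq:almost}
\gamma(\JJ)\le\frac{E\max\{1,n\sigma\}\,\Theta}{1-\ee^{-\eta}} .
\end{equation}

\emph{Constants.} By \eqref{eq:sigma}, $1-\sigma\ge\frac23(1-\theta)$. The derivative of $\frac n2\ln\frac{1+s}{1-s}$ on $[\theta,\sigma]$ is thus at most $\frac{3n}{2(1-\theta)}$. Using \eqref{eq:sigma} again,
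$$E\le\sqrt\ee\left(\frac{1+\theta}{1-\theta}\right)^{n/2}.$$
Moreover,
$$\max\{1,n\sigma\}\le\tfrac43\nu,\qquad \Theta\le17\cdot16\cdot\tfrac43\,\ell^2\nu\theta,\qquad\frac1{1-\ee^{-\eta}}\le1+\frac1\eta\le17\nu .$$
Since $\sqrt\ee\,(4/3)^2\cdot17^2\cdot16<14000$, \eqref{eq:almost} implies \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The construction places a filter and its inverse in one loop. They cancel for constant gains but not for time-varying ones, which is the familiar difference between frequency-dependent and constant scalings in robust control.

\emph{Construction.} Let $q=\lfloor n/2\rfloor-1$ and
$$h(z)=\left(\frac{1+z}{1-z}\right)^q=\sum_{t\ge0}h_tz^t .$$
Then $h_t\ge0$ and $h(z)h(-z)=1$. Define $F_0$ on $\RR^{q+1}$ by $(F_0x)_1=0$ and $(F_0x)_i=x_i+2\sum_{j<i}x_j$ for $i\ge2$. If $x=(I-zF_0)^{-1}e_1$, the partial sums $S_i=\sum_{j\le i}x_j$ satisfy $S_1=1$ and $S_i=\frac{1+z}{1-z}S_{i-1}$. Replacing the coordinate $x_1$ by $S_{q+1}$ leaves $e_1$ unchanged, and turns $F_0$ into a matrix $F$ with
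$$e_1^\top(I-zF)^{-1}e_1=h(z),\qquad\det(I-zF)=(1-z)^q .$$
Let $a=1$, $b=q+2$, and
$$A=\theta\operatorname{diag}(F,-F),\qquad\Delta=\theta\,(e_ae_b^\top+e_be_a^\top),$$
adding a zero row and column if $n$ is odd.

\emph{Spectrum.} A member of $\JJ$ has the form $M=A+\theta(\delta_1e_ae_b^\top+\delta_2e_be_a^\top)$ with $|\delta_1|,|\delta_2|\le1$. By the matrix determinant lemma,
$$\det(I-zM/\theta)=(1-z^2)^q\big(1-\delta_1\delta_2z^2h(z)h(-z)\big)=(1-z^2)^q(1-\delta_1\delta_2z^2).$$
Hence $\bar\rho(\JJ)=\theta$.

\emph{Tube gain.} One has $|A^t|_{aa}=|A^t|_{bb}=\theta^th_t$ and $(A^t)_{ab}=(A^t)_{ba}=0$. Only rows $a$ and $b$ of $\Delta W(r)$ are nonzero, so its spectral radius is that of the corresponding principal submatrix. This gives
\begin{equation}\label{eq:exgain}
\rho\big(r\Delta W(r)\big)=r\theta\,h(r\theta)\qquad(0<r\theta<1),
\end{equation}
and in particular $\gamma(\JJ)=\theta h(\theta)$.

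\emph{Switching.} The probability distribution $\theta^th_t/h(\theta)$ on $t\ge0$ has mean $2q\theta/(1-\theta^2)\le\nu-1$. By Markov's inequality, at least half of its mass lies on the integers $0\le t<2\nu-1$, of which there are at most $2\nu$. Thus $\theta^th_t\ge h(\theta)/(4\nu)$ for some $t$. The rank-one matrix
$$P=(\varepsilon\theta e_ae_b^\top)\,A^t\,(\varepsilon\theta e_be_a^\top)\,A^t$$
has $\rho(P)=(\varepsilon\theta^{t+1}h_t)^2\ge\big(\varepsilon\gamma(\JJ)/(4\nu)\big)^2$. Applying \eqref{eq:norm} to $\JJ_\varepsilon$ gives $\rho(P)\le\hat\rho(\JJ_\varepsilon)^{2t+2}$, and the last assertion follows.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:cor}
The limit follows by taking $n$th roots in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

Next, suppose that $\theta\sim(\ln n)/n$. Then $\nu\sim\ln n$, and both $\left(\frac{1+\theta}{1-\theta}\right)^{n/2}$ and $\left(\frac{1+\theta}{1-\theta}\right)^{\lfloor n/2\rfloor-1}$ are asymptotic to $\ee^{n\theta}$.

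For $\theta=(\ln n-7\ln\ln n)/n$, the right side of \eqref{eq:upper} is $O(1/\ln n)$. For large $n$, $\bar\rho(\JJ)\le\theta$ therefore implies $\gamma(\JJ)<1$, and hence $\lambda(\JJ)<1$. Homogeneity gives $\kappa_n\le1/\theta$.

For $\theta=(\ln n+2)/n$, the example of Theorem~\ref{thm:lower} has $\gamma(\JJ)\sim\ee^2\ln n$, which exceeds $4\nu$ for large $n$. Taking $\varepsilon=1$ gives $\hat\rho(\JJ)\ge1$, so $\hat\kappa_n\ge1/\theta$. Finally, $\hat\kappa_n\le\kappa_n$ by Proposition~\ref{prop:basic}(ii).\qed

\subsection{Proof of Theorem~\ref{thm:fourth}}\label{app:fourth}
\emph{Upper bound.} By homogeneity, it suffices to show that $\hat\rho(\JJ)<1$ implies $\lambda(\JJ)\le1+(2n)^{1/4}$. Take a norm satisfying \eqref{eq:norm} with $c=1$. For $d\ge0$, define
$$N(d)=\max\{\|w\|:\ w\in\RR^n,\ |w|\le d\}.$$
This function is continuous, monotone, positively homogeneous and subadditive. By \eqref{eq:box} and \eqref{eq:norm}, $N(\Delta|x|)\le\|x\|$ for all $x\in\RR^n$. In particular, $N(\Delta d)\le N(d)$.

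Let $w_j=\pm d_j$ with independent uniform signs. The sharp Khintchine inequality \cite{szarek} states that $\EE|\sum_j\pm a_j|\ge\|a\|_2/\sqrt2$ for real $a$. Applying it to each row, together with $\|a\|_1\le\sqrt n\|a\|_2$, gives $|A^t|d\le\sqrt{2n}\,\EE|A^tw|$. Hence
$$N(\Delta|A^t|d)\le\sqrt{2n}\;\EE\,N(\Delta|A^tw|)\le\sqrt{2n}\;\EE\|A^tw\|\le\sqrt{2n}\,N(d).$$
For $0<r<1$, take $d$ to be a Perron vector of $r\Delta W(r)$. Using the first estimate for $t=0$ and the second for $t\ge1$,
$$\rho\big(r\Delta W(r)\big)\le r+\sqrt{2n}\,\frac{r^2}{1-r}.$$
The right side is less than one for $r<1/(1+(2n)^{1/4})$. Proposition~\ref{prop:basic}(i) gives the claim.

\emph{Lower bound.} Let $p$ be the largest power of two with $2p\le n$, so that $p>n/4$. Let $H$ be a normalized $p\times p$ Hadamard matrix, which is orthogonal with entries $\pm p^{-1/2}$. Take
$$A=\begin{bmatrix}0&H\\0&0\end{bmatrix},\qquad\Delta=\begin{bmatrix}0&0\\I&0\end{bmatrix}.$$
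Every member of $\JJ$ has spectral norm one, and $A+\Delta$ is orthogonal, so $\hat\rho(\JJ)=1$. Since $W(r)=I+r|A|$, one has $\rho(r\Delta W(r))=r^2\rho(|H|)=r^2\sqrt p$. Thus $\lambda(\JJ)=p^{1/4}$. Padding with zeros to size $n$ changes neither rate.\qed

\end{document}
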